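\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Limits of difference-based stopping criteria for the computation of the matrix logarithm by the double exponential formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive algorithm of Tatsuoka, Sogabe, Miyatake, and Zhang computes $\log(A)$ by the double exponential formula and halves the mesh until two successive sums agree.
We study what such agreement can certify, in exact arithmetic and for mesh sizes at most 2.
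For every small tolerance, the algorithm can stop with an arbitrarily large relative error on a real matrix whose condition number is arbitrarily close to 1 and whose logarithm has 2-norm arbitrarily close to $\pi$.
The constant $\pi$ cannot be lowered.
Demanding $p$ agreements in a row does not help for any fixed $p$: the failure persists for matrices whose condition number and logarithm are bounded in terms of $p$ alone.
In the opposite direction, one difference suffices if the norms of the integrand values are recorded and the sum is corrected.
Once two successive approximations differ by less than $1/2$, the inverses already computed give the truncated integral to any accuracy, with a computable error bound valid for every matrix without eigenvalues on $(-\infty,0]$.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ have no eigenvalues on $(-\infty,0]$.
Exactly one solution of $\exp(X)=A$ has its spectrum in the strip $|\im z|<\pi$.
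This solution is the principal logarithm $\log(A)$, and it satisfies
\begin{align}\label{eq:int}
 \log(A)=(A-I)\int_0^1F(t)\dd t,\qquad F(t):=[t(A-I)+I]^{-1}
\end{align}
\cite[Thms.~1.31 and 11.1]{higham}.
Quadrature applied to \eqref{eq:int} needs only independent inversions, which makes it an alternative to inverse scaling and squaring \cite{almohy}.

Tatsuoka, Sogabe, Miyatake, and Zhang \cite{tsmz} applied the double exponential (DE) formula \cite{tm} to \eqref{eq:int}.
They proved that $\|A-I\|_2$, $\|A^{-1}\|_2$, and a lower bound on $\|\log(A)\|_2$ suffice to control the error of truncating the interval, however nonnormal $A$ is.
They estimated the discretization error by the difference of two successive trapezoidal sums, and left the choice of a stopping criterion as an open problem.

Later work has mainly concerned a priori analysis.
The convergence rate of the DE formula for Hermitian positive definite matrices was studied in \cite{rims}, and estimates for the Gauss--Legendre (GL) quadrature were given in \cite{aceto}.
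The closest work is that of Okayama and Setogawa \cite{os}.
They point out that the indicator of \cite{tsmz} is not a rigorous bound and that it omits the factor $A-I$.
They also prove an a priori bound for Hermitian positive definite matrices, which extends to diagonalizable matrices with positive eigenvalues.
The difference estimate in \cite{frac}, which follows \cite{cardoso}, applies to general matrices but assumes that a refinement at least halves the error.

It is natural to hope that the guarantee of \cite{tsmz} extends to the total error, perhaps after inserting a safety factor or waiting for several agreements.
Automatic quadrature can of course be deceived by a general integrand \cite{lyness}.
Here, however, a single value of the integrand determines $A$, and a pole cannot hide between two abscissas (Lemma~\ref{lem:omega}).

In this paper we show that no such extension exists, and we identify further information that does give a guarantee.
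\begin{itemize}
\item Two successive sums can agree to any tolerance while the error is arbitrarily large, even if $\|A\|_2,\|A^{-1}\|_2\le\e^\eta$ and $\|\log(A)\|_2\le\pi+\eta$ for a given $\eta>0$ (Proposition~\ref{prop:one}).
This is impossible under a bound $\|\log(A)\|_2\le R<\pi$.
\item For every $p$ there is an $R$ with the following property.
For every small mesh size $h$, some matrix with positive eigenvalues and $\|\log(A)\|_2\le R$ has $p$ successive differences that tend to zero with $h$, and an error of at least $\e^{\pi/h}-O(1)$ (Proposition~\ref{prop:many}).
\item These examples can be completed so that the adaptive algorithm really stops at the wrong answer, provided that the tolerance is small and the initial mesh size is at most 2 (Proposition~\ref{prop:alg}).
\item If $h\le2$ and two successive approximations differ by less than $1/2$, a corrected sum attains any accuracy for the truncated integral without further inversions.
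Its error is bounded in terms of that difference and the norms of the integrand values (Proposition~\ref{prop:cert}).
\end{itemize}
All results concern exact arithmetic.
The constant $R$ in the second result comes from a compactness argument and is not explicit.

The examples are in the spirit of the results on GMRES in \cite{gps}, but they are built from the quotient norms of interpolation theory \cite{sarason,agler}.
The correction uses barycentric interpolation with alternating weights, an idea due to Berrut \cite{berrut}; see \cite{klein} for quadrature based on such interpolants.

Section 2 collects properties of the DE sums, Section 3 contains the examples, and Section 4 gives the corrected algorithm.
Section 5 closes the paper, and Appendix A treats the GL quadrature.

\textbf{Notation:}
We write $\|\cdot\|$ for any consistent matrix norm, $\|\cdot\|_2$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius.
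The symbol $C$ stands for positive constants whose value may change.

\section{Differences of successive DE sums}
After recalling the algorithm, we examine its test for eigenvalues near the negative real axis.
We then express the error through the poles of the integrand.

\subsection{The adaptive algorithm}
The transformation and the integrand used in \cite{tsmz} are
\begin{align*}
 \phi(x):=\frac{1+\tanh(\sinh x)}{2}=\frac1{1+\e^{-2\sinh x}},\qquad F_{\mathrm{DE}}(x):=\phi'(x)F(\phi(x)).
\end{align*}
The function $\phi'$ is even and decreasing in $|x|$, with $\phi'(0)=1/2$ and $\phi'(1)>1/8$.
Let $T(h)$ be the trapezoidal sum of $F_{\mathrm{DE}}$ on $[l,r]$ with mesh size $h$, where $(r-l)/h$ is always an integer.
We often use that the trapezoidal error on an interval or a half-line is at most $h/2$ times the total variation of the integrand.

Algorithm 2 of \cite{tsmz} computes $\|A-I\|_2$, $\|A^{-1}\|_2$, and $\theta=|\log\rho(A)|$.
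From these numbers and a tolerance $\epsilon$ alone, it selects $[l,r]$ such that $a:=\phi(l)$ and $b:=\phi(r)$ satisfy
\begin{align}\label{eq:ab}
 a\le\frac1{2\|A-I\|_2},\qquad b\ge\frac{2\|A^{-1}\|_2}{2\|A^{-1}\|_2+1}.
\end{align}
Given $m_0\ge2$ and a second tolerance $\zeta$, it sets $h_k=2^{-k}(r-l)/(m_0-1)$ and tests
\begin{align}\label{eq:test}
 \|T(h_k)-T(h_{k+1})\|_2\le3\theta\zeta,\qquad k=0,1,2,\dots,
\end{align}
where we have chosen the 2-norm.
We denote by $\mathrm{DE}_p$ the variant that waits until \eqref{eq:test} first holds at $p$ consecutive levels $k,\dots,k+p-1$, and then returns $X=(A-I)T(h_{k+p})$.
The original algorithm is $\mathrm{DE}_1$.

For $\mu\ge1$, we call $[l,r]$ \emph{$\mu$-admissible} if $a\le1/(2\mu+2)$ and $b\ge2\mu/(2\mu+1)$.
Then $l<0<r$, and \eqref{eq:ab} holds whenever $\|A\|_2,\|A^{-1}\|_2\le\mu$.

\subsection{The difference near the negative real axis}
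Let $x_j=l+jh/2$, $0\le j\le J$, be the abscissas of $T(h/2)$.
Put $t_j=\phi(x_j)$ and $w_j=h\phi'(x_j)/2$, with $w_0$ and $w_J$ halved.
With $G(t):=(A-I)F(t)$, the difference of two successive approximations is
\begin{align}\label{eq:Delta}
 \Delta:=(A-I)[T(h)-T(h/2)]=\sum_{j=0}^J(-1)^jw_jG(t_j).
\end{align}
For a scalar $\lambda\ne1$ in place of $A$, this equals $\omega(1/(1-\lambda))$, where
\begin{align*}
 \omega(t):=\sum_{j=0}^J\frac{(-1)^jw_j}{t_j-t}.
\end{align*}
Negative values of $\lambda$ correspond to $0<t<1$.
The first lemma shows that $\omega$ stays away from zero on $[a,b]$.

\begin{lem}\label{lem:omega}
If $h\le2$ and $t\in[a,b]$ is not one of the $t_j$, then
\begin{align*}
 |\omega(t)|\ge\frac12\max\left\{1,\ \max_j\frac{w_j}{|t_j-t|}\right\}.
\end{align*}
\end{lem}
\begin{proof}
Write $t=\phi(x_*)$ and $c(x)=\phi'(x)/|\phi(x)-t|$.
We first prove that $c$ is convex on each side of $x_*$.
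Since $\phi(-x)=1-\phi(x)$, it suffices to take $x>x_*$.
With $\sigma=2\sinh x$ and $\sigma_*=2\sinh x_*$,
\begin{align*}
 c(x)=\sigma'\left[\sum_{k\ge1}\e^{-k(\sigma-\sigma_*)}+\frac1{1+\e^\sigma}\right].
\end{align*}
For smooth $g$, the second derivative of $\sigma'g(\sigma)$ with respect to $x$ is $\sigma'[g+3\sigma g'+(4+\sigma^2)g'']$.
For $g=\e^{-k\sigma}$, the bracket is $[(k\sigma-3/2)^2+4k^2-5/4]g>0$.
For $g=1/(1+\e^\sigma)$, it is $g(1-g)H(\sigma)$, where
\begin{align*}
 H(\sigma)=1+\e^{-\sigma}-3\sigma+(4+\sigma^2)\tanh(\sigma/2).
\end{align*}
If $\sigma=-s\le0$, then $H\ge1+\e^s+s-s^2>0$.
If $\sigma\ge0$, the inequalities $\tanh(\sigma/2)\ge\sigma/\sqrt{4+\sigma^2}$ and $\sqrt{4+\sigma^2}\ge\sqrt3+\sigma/2$ give
\begin{align*}
 H\ge1-\sigma(3-\sqrt3-\sigma/2)\ge1-(3-\sqrt3)^2/2>0.
\end{align*}
Thus $c$ is convex.
It tends to zero at infinity, so it decreases away from $x_*$.

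Let $t_i<t<t_{i+1}$, and let $c_1,\dots,c_s$ be the values of $c$ at the abscissas on one side of $x_*$, starting from the nearest.
That side contributes to $(-1)^{i+1}(2/h)\omega(t)$ the amount
\begin{align*}
 \frac{c_1}2+\frac12\sum_{k=1}^{s-1}(-1)^{k-1}(c_k-c_{k+1})\ge\frac{c_1}2,
\end{align*}
because the differences $c_k-c_{k+1}$ are nonnegative and nonincreasing.
This proves $|\omega(t)|\ge w_j/(2|t_j-t|)$ for all $j$.
Adding the two sides and using the Cauchy--Schwarz inequality, we also get
\begin{align*}
 |\omega(t)|\ge\frac h4\left[\frac{\phi'(x_i)}{t-t_i}+\frac{\phi'(x_{i+1})}{t_{i+1}-t}\right]
 \ge\frac h4\,\frac{\bigl(\sqrt{\phi'(x_i)}+\sqrt{\phi'(x_{i+1})}\bigr)^2}{t_{i+1}-t_i}.
\end{align*}
The last denominator is at most $h/2$ times the maximum of $\phi'$ on $[x_i,x_{i+1}]$.
The numerator is at least this maximum.
Indeed, either the maximum is attained at an endpoint, or the cell contains 0 and the numerator is at least $4\phi'(1)>\phi'(0)$.
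Hence $|\omega(t)|\ge1/2$.
\end{proof}

The next lemma supplies a $2\times2$ block that keeps the algorithm running until a prescribed level.

\begin{lem}\label{lem:delay}
Fix $l<0<r$, $h_0\le2$, and $0<\tau<1/4$.
For every sufficiently large $k$, there is a plane rotation through an angle less than $\pi$ for which $\|T(h_j)-T(h_{j+1})\|_2$ is greater than $\tau$ for all $j<k$ and at most $\tau$ for all $j\ge k$.
\end{lem}
\begin{proof}
Take the eigenvalues $\lambda=\e^{\ii(\pi-2\sin y)}$ and $\bar\lambda$, with small $y>0$.
The norm in question is $|\omega_j(\phi(\ii y))|/|\lambda-1|$, where $\omega_j$ is the function $\omega$ for $h=h_j$.
The function
\begin{align*}
 \frac{\phi'(x)}{\phi(x)-\phi(\ii y)}-\frac1{x-\ii y}
 =\frac{\partial}{\partial x}\log\frac{\phi(x)-\phi(\ii y)}{x-\ii y}
\end{align*}
has bounded variation on $[l,r]$, and $1/(x-\ii y)$ has bounded variation outside $[l,r]$, both uniformly for small $y$.
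The expansion $\pi/\sin\pi z=\sum_{i\in\mathbb{Z}}(-1)^i/(z+i)$ therefore gives
\begin{align*}
 \omega_j(\phi(\ii y))=\frac{\pi}{\sin(2\pi(l-\ii y)/h_j)}+O(h_j)
\end{align*}
uniformly in $y$.
Define $s$ by $\sinh s=\pi/\tau$, and put $y=sh_k/(2\pi)$.

For $j\ge k$, the first term has modulus at most $\pi/\sinh s=\tau$.
Since $|\lambda-1|\to2$ as $k\to\infty$, the assertion for $j\ge k$ follows.
For $j<k$, the first term has modulus at least $\pi/\cosh(s/2)\ge3\tau$, because $\cosh^2(s/2)\le1+\pi/(2\tau)$.
Thus $|\omega_j(\phi(\ii y))|>2\tau$ for $j_0\le j<k$, where $j_0$ does not depend on $k$.
For each $j<j_0$, Lemma~\ref{lem:omega} shows that $|\omega_j(\phi(\ii y))|$ tends to a limit in $[1/2,\infty]$ as $k\to\infty$, so the same inequality holds for large $k$.
Finally, $|\lambda-1|\le2$.
\end{proof}

\subsection{Sums over the infinite grid}
Let $T_\infty(h):=h\sum_{j\in\mathbb{Z}}F_{\mathrm{DE}}(l+jh)$.
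The Neumann series argument of \cite{tsmz} relates this sum to $T(h)$.

\begin{lem}\label{lem:tail}
Let $\|A\|_2,\|A^{-1}\|_2\le\mu$, and let $[l,r]$ be $\mu$-admissible.
There is a matrix $Z$, independent of $h$, such that
\begin{align*}
 \|Z\|_2\le4\mu,\qquad\|T_\infty(h)-T(h)-Z\|_2\le Ch[\phi'(l)+\phi'(r)],
\end{align*}
where $C$ depends only on $\mu$.
\end{lem}
\begin{proof}
By \eqref{eq:ab}, $\|F(t)\|_2\le2$ on $[0,a]$.
On $[b,1]$, we have $F(t)=t^{-1}A^{-1}[I+t^{-1}(1-t)A^{-1}]^{-1}$, and hence $\|F(t)\|_2\le4\mu$.
Let $Z$ be the integral of $F_{\mathrm{DE}}$ outside $[l,r]$.
Since $F_{\mathrm{DE}}'=\phi''F-(\phi')^2(A-I)F^2$ and $\phi'$ is monotone on both half-lines, the variation of $F_{\mathrm{DE}}$ there is at most $C[\phi'(l)+\phi'(r)]$.
The matrix $T_\infty(h)-T(h)$ is the trapezoidal sum over these half-lines.
\end{proof}

For the scalar $\e^u$ with $|\im u|<\pi$, the integrand and the error of the infinite sum are
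\begin{align*}
 f(x,u):=\frac{\partial}{\partial x}\log\frac{1+\e^{2\sinh x+u}}{1+\e^{2\sinh x}},\qquad
 E_h(u):=h\sum_{j\in\mathbb{Z}}f(l+jh,u)-u.
\end{align*}
If $U=\log(A)$ is diagonalizable, then
\begin{align}\label{eq:EU}
 (A-I)T_\infty(h)-\log(A)=E_h(U).
\end{align}
The function $\sinh$ maps the strip $|\im x|<\pi/2$ conformally onto $\mathbb{C}\setminus\{\ii y:y\in\mathbb{R},\ |y|\ge1\}$.
Consequently, the poles of $f(\cdot,u)$ in this strip are the solutions $\xi_\nu(u)$ of
\begin{align*}
 2\sinh\xi_\nu(u)=\ii\pi\nu-u,\qquad\nu\text{ odd}.
\end{align*}
They are simple with residue 1, and $\im\xi_\nu$ has the sign of $\nu$.
From now on we write
\begin{align*}
 N:=2\pi/h,\qquad q_\nu(u):=\exp\bigl(\ii\sgn(\nu)N(\xi_\nu(u)-l)\bigr).
\end{align*}
The following expansion is a standard residue calculation; compare \cite{tm,tw}.

\begin{lem}\label{lem:res}
Let $0<Y<\pi/2$, and let $D$ be a compact set such that $f(\cdot,u)$ has no pole on the lines $\im x=\pm Y$ for any $u\in D$.
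Uniformly for $l\in\mathbb{R}$, $h\le1$, and $u\in D$ with $|\im u|<\pi$,
\begin{align*}
 E_h(u)=2\pi\ii\sum_{|\im\xi_\nu|<Y}\sgn(\nu)\frac{q_\nu}{1-q_\nu}+O(\e^{-NY}).
\end{align*}
\end{lem}
\begin{proof}
Poisson summation gives $E_h(u)=\sum_{k\ne0}\int_{\mathbb{R}}f(x,u)\e^{\ii kN(x-l)}\dd x$.
In the strip $|\im x|\le Y$, the function $f$ decays double exponentially, uniformly for $u\in D$.
We may therefore move the $k$th integral to the line $\im x=\sgn(k)Y$, where it is $O(\e^{-|k|NY})$.
Each pole that is crossed contributes $2\pi\ii\sgn(\nu)q_\nu^{|k|}$.
Summing over $k$ proves the lemma.
\end{proof}

\section{Matrices that pass the stopping criterion}
Both families of examples use the following construction; see \cite{sarason,agler}.
Let $S$ be a finite subset of the strip $|\im u|<\pi$ that is closed under conjugation.
Call a function $g$ symmetric if $g(\bar u)=\overline{g(u)}$.
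Suppose that a real Hilbert space is mapped linearly and boundedly onto the symmetric functions on $S$, and let $\|g\|_S$ be the least norm of a preimage of $g$.
This is again a Hilbert norm.

Let $U$ be the matrix of multiplication by $u$ in an orthonormal basis, and put $A=\exp(U)$.
Then $U$ is real and diagonalizable with spectrum $S$, $\log(A)=U$, and $g(U)$ represents multiplication by $g$.
Applying $g(U)$ to the constant function 1 shows that
\begin{align}\label{eq:lower}
 \|g(U)\|_2\ge\|g\|_S\qquad\text{if }\|1\|_S\le1.
\end{align}

\subsection{One difference}
We place the eigenvalues on both sides of the negative real axis.
The difference will take almost the same value at all of them, while the error takes opposite values on the two sides.

\begin{prop}\label{prop:one}
Let $0<\eta<1$, $\tau>0$, and $M>0$.
There are $n$ and $h_*>0$ such that, for every $\e^\eta$-admissible interval and every mesh size $h\le h_*$, some $A\in\mathbb{R}^{2n\times2n}$ satisfies
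\begin{gather*}
 \|A\|_2,\ \|A^{-1}\|_2\le\e^\eta,\qquad\|\log(A)\|_2\le\pi+\eta,\\
 \|T(h)-T(h/2)\|_2\le\tau,\qquad\|(A-I)T(h/2)-\log(A)\|_2\ge M.
\end{gather*}
\end{prop}
\begin{proof}
The domain $\Omega=\{u:|\re u|<\eta,\ \eta/2<|u|<\pi+\eta\}$ is connected and contains $\pm\ii\pi$.
We use the space of symmetric analytic functions in $L^2(\Omega)$, with the area normalized to 1, and restrict them to a set $S\subset\Omega$.
Then $\|1\|_S\le1$, and $\|g(U)\|_2\le\sup_\Omega|g|$ for every bounded symmetric analytic $g$.
This gives the three bounds in the first line, and also $\|(A-I)^{-1}\|_2\le C_\eta:=\sup_\Omega|\e^u-1|^{-1}$.

Let $\chi(u)=\ii\sgn(\im u)$.
We claim that, for each $K$, there is an $n$ such that $\|\chi\|_S>K$ whenever $S$ has $n$ points within distance $1/n$ of $\ii\pi$.
Otherwise, we obtain a sequence of interpolants with norms at most $K$, and a subsequence converges locally uniformly on $\Omega$.
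By Hurwitz's theorem, the limit is identically $\ii$ near $\ii\pi$ and identically $-\ii$ near $-\ii\pi$.
This contradicts the connectedness of $\Omega$.

Fix $z\in(0,1)$ with $2\pi zC_\eta\le\tau/2$.
Let $K$ be a constant to be chosen below, and take the corresponding $n$.
For $n$ consecutive integers $j$ with $|l+jh|\le nh$, put
\begin{align*}
 u_j=\ii\pi-2\sinh\left(l+\left(j+\tfrac14\right)h+\frac{\ii}{N}\log\frac1z\right).
\end{align*}
Let $S$ consist of these points and their conjugates.
For small $h$, we have $\im u_j<\pi$ and $u_j=\ii\pi+O(h)$, and the points are at least $h$ apart.

For $u$ near $\ii\pi$, the only pole in the strip $|\im x|\le1$ is $\xi_1(u)$, and $q_1(u_j)=\ii z$.
Halving the mesh replaces $q_1$ by $q_1^2$.
Lemma~\ref{lem:res} and symmetry therefore give, on all of $S$,
\begin{align*}
 E_h-E_{h/2}=-\frac{2\pi z}{1+z^2}+O(\e^{-N}),\qquad
 E_{h/2}=-\frac{2\pi z^2}{1+z^2}\,\chi+O(\e^{-N}).
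\end{align*}
The Lagrange interpolants of the remainders are $O(h^{-2n}\e^{-N})$ on $\Omega$, so their values at $U$ tend to zero with $h$.
By \eqref{eq:EU}, \eqref{eq:lower}, and Lemma~\ref{lem:tail},
\begin{align*}
 \|T(h)-T(h/2)\|_2\le\frac\tau2+o(1),\qquad
 \|(A-I)T(h/2)-\log(A)\|_2\ge\pi z^2K-C-o(1),
\end{align*}
uniformly in the interval, where $C$ depends only on $\eta$.
We choose $K$ with $\pi z^2K-C>M$, and then take $h_*$ small.
\end{proof}

The constant $\pi$ is sharp.
If $\|\log(A)\|_2\le R<\pi$, von Neumann's inequality gives
\begin{align*}
 \|F(t)\|_2\le\max_{0\le s\le1}\ \max_{|u|\le R}\frac1{|1-s+s\e^u|}<\infty\qquad(0\le t\le1).
\end{align*}
The variation of $(A-I)F_{\mathrm{DE}}$ is then bounded in terms of $R$.
Hence the discretization error is $O(h)$, and the total error is bounded for $h\le2$, uniformly over all such matrices and all intervals.

\subsection{Any fixed number of differences}
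The matrices above are tuned to a single difference.
To handle several, we show that the error cannot be written as a power series of moderate norm in $u$ and the differences.
The tool is an asymptotic analogue of Borel's theorem on the linear independence of exponentials.

\begin{lem}\label{lem:borel}
Let $\psi_1,\dots,\psi_L$ be analytic in an open disc $D'$, and suppose that $\psi_i-\psi_j$ is nonconstant for $i\ne j$.
Consider a sequence along which $N\to\infty$ and $R\to\infty$.
For each member of the sequence, let $g_1,\dots,g_L$ be analytic in $|u|<R$ with $|g_j|\le\e^{CN}$, and let $|g_1(u_0)|\ge c$.
Here $C$, $c>0$, and $u_0\in D'$ are fixed.
Then
\begin{align*}
 \limsup\frac1N\log\sup_{D'}\Bigl|\sum_{j=1}^Lg_j\e^{N\psi_j}\Bigr|\ge\inf_{D'}\re\psi_1.
\end{align*}
\end{lem}
\begin{proof}
We use the compactness theorem for subharmonic functions \cite[Thm.~4.1.9]{hormander}.
It states that a sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\mathrm{loc}}$ to a subharmonic function.

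By a diagonal argument, we may assume that each $N^{-1}\log|g_j|$ either tends to $c_j:=-\infty$ uniformly on $D'$, or converges in $L^1_{\mathrm{loc}}(\mathbb{C})$ and almost everywhere.
In the second case, the limit is subharmonic and bounded above on $\mathbb{C}$, so it is a constant $c_j$.
The second case holds for $j=1$, and the sub-mean value inequality at $u_0$ gives $c_1\ge0$.

Level sets of nonconstant harmonic functions have zero area.
We can therefore choose $u\in D'$ at which all these limits hold and the finite numbers among $c_j+\re\psi_j(u)$ are distinct.
At this point, one term of the sum dominates the others exponentially.
Thus $N^{-1}\log|\sum_jg_j(u)\e^{N\psi_j(u)}|$ tends to $\max_j(c_j+\re\psi_j(u))\ge\re\psi_1(u)$.
\end{proof}

We now prove the main lower bound.

\begin{prop}\label{prop:many}
For every $p\ge1$, there are positive constants $R,C,c,h_*$ and a nondegenerate interval $\mathcal{J}\subset(0,\infty)$ with the following property.
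Let $[l,r]$ be $\e^R$-admissible, let $h\le h_*$, and prescribe $n\ge4\pi/h$ distinct numbers in $\mathcal{J}$.
Then some $A\in\mathbb{R}^{n\times n}$ with these eigenvalues satisfies $\|\log(A)\|_2\le R$ and
\begin{align}
 \|T(h/2^k)-T(h/2^{k+1})\|_2&\le\e^{-c/h}+Ch[\phi'(l)+\phi'(r)]\qquad(0\le k<p),\label{eq:small}\\
 \|(A-I)T(h/2^p)-\log(A)\|_2&\ge\e^{\pi/h}-C.\label{eq:large}
\end{align}
\end{prop}
\begin{proof}
\emph{Step 1: choice of the eigenvalues.}
Put $P=2^p$.
For real $u>0$, the number $|\im\xi_\nu(u)|$ is even in $\nu$ and increases to $\pi/2$ with $|\nu|$.
Also, $\im\xi_1(u)\to0$ as $u\to\infty$.
Fix $u_0>0$ such that $d:=\im\xi_1(u_0)<1/(2P)$, and fix $Y\in(3/2,\pi/2)$ different from all $|\im\xi_\nu(u_0)|$.
Let $\mathcal{N}$ be the finite set of odd $\nu$ with $|\im\xi_\nu(u_0)|<Y$.

Choose $\gamma>0$ so small that the following hold on the disc $D=\{|u-u_0|\le5\gamma\}$:
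we have $\re u>0$ and $|\im u|<\pi$, the poles in $|\im x|\le Y$ are exactly the $\xi_\nu$ with $\nu\in\mathcal{N}$, and
\begin{align}\label{eq:heights}
 d/2\le|\im\xi_\nu|<Y\quad(\nu\in\mathcal{N}),\qquad|\im\xi_{\pm1}|\le1/(2P).
\end{align}
Put $D'=\{|u-u_0|<\gamma\}$ and $\mathcal{J}=\exp(D'\cap\mathbb{R})$.
Let $S\subset D'$ be the set of logarithms of the prescribed eigenvalues.

For independent variables $z=(z_\nu)_{\nu\in\mathcal{N}}$, define
\begin{align*}
 \Psi(z)=2\pi\ii\sum_{\nu\in\mathcal{N}}\sgn(\nu)\frac{z_\nu^P}{1-z_\nu^P},\qquad
 \Phi_k(z)=2\pi\ii\sum_{\nu\in\mathcal{N}}\sgn(\nu)\frac{z_\nu^{2^k}}{1-z_\nu^{2^{k+1}}}\quad(0\le k<p).
\end{align*}
With $q=(q_\nu)_{\nu\in\mathcal{N}}$, Lemma~\ref{lem:res} gives on $D$
\begin{align}\label{eq:model}
 E_{h/P}=\Psi(q)+O(\e^{-3N/2}),\qquad E_{h/2^k}-E_{h/2^{k+1}}=\Phi_k(q)+O(\e^{-3N/2}).
\end{align}
Here and below, the constants in $O(\cdot)$ depend only on $p$ and the choices just made.
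Set
\begin{align*}
 \tau=\e^{-Nd/4},\qquad v_k(u)=\frac{E_{h/2^k}(u)-E_{h/2^{k+1}}(u)}{\tau(\e^u-1)}\quad(0\le k<p).
\end{align*}
By \eqref{eq:heights}, $|q_\nu|\le\tau^2$, and therefore $v_k=O(\tau)$ on $D$.

\emph{Step 2: the matrix.}
Take $R$ large and $h$ small enough that $|u/R|\le1/2$ and $|v_k|\le1/2$ on $D$.
We use the Hilbert space of square-summable real families $(c_{j,\alpha})$, indexed by $j\in\mathbb{N}_0$ and $\alpha\in\mathbb{N}_0^p$.
Such a family is mapped to the restriction to $S$ of
\begin{align}\label{eq:series}
 \sum_\alpha f_\alpha(u)v(u)^\alpha,\qquad f_\alpha(u)=\sum_{j\ge0}c_{j,\alpha}(u/R)^j.
\end{align}
This map is bounded, it is surjective by polynomial interpolation, and $\|1\|_S\le1$.
Multiplication by $u/R$ or by $v_k$ only shifts the coefficients.
Hence
\begin{align*}
 \|U\|_2\le R,\qquad\|T_\infty(h/2^k)-T_\infty(h/2^{k+1})\|_2=\tau\|v_k(U)\|_2\le\tau.
\end{align*}
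Lemma~\ref{lem:tail} with $\mu=\e^R$ now gives \eqref{eq:small} with $c=\pi d/2$.
By the same lemma, \eqref{eq:EU}, and \eqref{eq:lower}, the bound \eqref{eq:large} follows if there are $R$ and $h_*$ such that
\begin{align}\label{eq:goal}
 \|E_{h/P}\|_S>\e^{N/2}\qquad\text{for all }h\le h_*\text{ and all }l,\ S.
\end{align}

\emph{Step 3: reduction to a finite sum of exponentials.}
Suppose that no such $R$ and $h_*$ exist.
Then there is a sequence of data with $N\ge R\to\infty$ for which $E_{h/P}$ agrees on $S$ with a series \eqref{eq:series} whose coefficients have norm at most $\e^{N/2}$.
In particular, $|f_\alpha|\le2\e^{N/2}$ for $|u|\le R/2$.

The function $E_{h/P}-\sum_\alpha f_\alpha v^\alpha$ is $O(\e^{N/2})$ on $D$ and vanishes at the $n\ge2N$ points of $S$.
Each of these points is at distance at least $4\gamma$ from $\partial D$, and at most $2\gamma$ from any point of $D'$.
Dividing out the zeros and using the maximum principle, we obtain
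\begin{align}\label{eq:resid}
 E_{h/P}-\sum_\alpha f_\alpha v^\alpha=O(\e^{N/2}2^{-2N})=O(\e^{-3N/4})\qquad\text{on }D'.
\end{align}
Fix an integer $s\ge5/d$, so that $s>P$ and $\tau^s\le\e^{-5N/4}$.
We modify the left-hand side in three ways.
\begin{enumerate}
\item We discard the terms with $|\alpha|>s$. This costs $O(\e^{N/2}\tau^{s+1})$.
\item We insert \eqref{eq:model} and discard its remainders. This costs $O(\e^{N/2}\tau^{-1}\e^{-3N/2})$, where $\tau^{-1}\le\e^{N/16}$.
\item We replace $\Psi$ and each $\Phi^\alpha$ by their Taylor polynomials of total degree $s$. This costs $O(\e^{N/2}\tau^{-s}\tau^{2s+2})$.
\end{enumerate}
Each cost is $O(\e^{-3N/4})$.
After multiplication by $(\e^u-1)^s$, the relation \eqref{eq:resid} becomes
\begin{align}\label{eq:expsum}
 \sum_{|\beta|\le s}g_\beta(u)q(u)^\beta=O(\e^{-3N/4})\qquad\text{on }D',
\end{align}
where, with $[z^\beta]$ denoting a Taylor coefficient,
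\begin{align*}
 g_\beta(u)=(\e^u-1)^s[z^\beta]\Psi-\sum_{|\alpha|\le s}\tau^{-|\alpha|}f_\alpha(u)(\e^u-1)^{s-|\alpha|}[z^\beta]\Phi^\alpha.
\end{align*}
These functions are analytic in $|u|<R/2$.
Since $R\le N$, they are bounded there by $\e^{CN}$ with a fixed $C$.

Up to a constant factor of modulus 1, $q^\beta$ equals $\e^{N\psi_\beta}$, where $\psi_\beta=\ii\sum_\nu\sgn(\nu)\beta_\nu\xi_\nu$.
Each $\xi_\nu$ is analytic in the half-plane $\re u>0$, and
\begin{align*}
 \xi_\nu'(u)^2=\frac1{4+(u-\ii\pi\nu)^2}.
\end{align*}
As $u\to\ii(\pi\nu+2)$, the derivative of $\xi_\nu$ is unbounded, while the derivatives of the other poles remain bounded.
No nontrivial linear combination of the $\xi_\nu$ is therefore constant.
It follows that $\psi_\beta-\psi_{\beta'}$ is nonconstant for $\beta\ne\beta'$.

\emph{Step 4: a coefficient that is not small.}
For $0\le j\le P$, let $\beta(j)$ be the exponent of the monomial $z_1^jz_{-1}^{P-j}$.
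For a power series $H$, define
\begin{align*}
 \ell(H)=\sum_{j=0}^Pj\,[z^{\beta(j)}]H.
\end{align*}
This is the coefficient of $y^{P-1}$ in $\partial H/\partial z_1$ restricted to the line on which $z_1=z_{-1}=y$ and all other variables vanish.

Every $\Phi_k$ vanishes on that line, so the product rule gives $\ell(\Phi^\alpha)=0$ for $|\alpha|\ge2$.
The degrees occurring in $\Phi_k$ are odd multiples of $2^k$, and $P$ is not one of them, so $\ell(\Phi_k)=0$.
Also, $\ell(1)=0$ and $\ell(\Psi)=2\pi\ii P$.
Consequently,
\begin{align*}
 \sum_{j=0}^Pj\,g_{\beta(j)}(u_0)=2\pi\ii P(\e^{u_0}-1)^s\ne0.
\end{align*}
Along a subsequence, $|g_{\beta(j)}(u_0)|$ is thus bounded away from zero for one fixed $j$.
By \eqref{eq:heights}, $\re\psi_{\beta(j)}\ge-1/2$ on $D'$.
Lemma~\ref{lem:borel} applied to \eqref{eq:expsum} gives $-3/4\ge-1/2$.
This contradiction proves \eqref{eq:goal}.
\end{proof}

Three comments on this result are in order.
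\begin{itemize}
\item The norms $\|A\|_2$ and $\|A^{-1}\|_2$ are at most $\e^R$, while the right-hand side of \eqref{eq:small} tends to zero.
Restoring the factor $A-I$, or inserting a locally bounded safety factor that depends on these norms, therefore cannot turn $p$ differences into an error bound.
\item The returned matrix need not be large.
Replace $\|g\|_S^2$ by $\|g\|_S^2+y\sum_{u\in S}|g(u)|^2$ with $y\ge0$.
The bounds on $U$ and $v_k(U)$ persist, and the error depends continuously on $y$.
As $y\to\infty$, each operator norm tends to the maximum modulus on $S$, so for small $h$ the error tends to a value at most $C+1$.
Some $y$ thus gives the error $C+R+1$.
The relative error then exceeds 1, although the returned matrix is bounded independently of $h$.
\item Step 3 uses the nonlinearity of $\sinh$.
The proof says nothing about the single exponential transformation.
\end{itemize}

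\subsection{Failure of the adaptive algorithm}
It remains to account for two features of the algorithm: the interval depends on the matrix, and the iteration might stop at an earlier level.

\begin{prop}\label{prop:alg}
Let $p=1$ and $0<\eta<1$, or let $p\ge1$ and let $\eta$ be the constant $R$ of Proposition~\ref{prop:many}.
For every $\epsilon>0$, there is an interval $[l,r]$ with the following property.
For all $m_0\ge1+(r-l)/2$, $0<\zeta<1/(24\eta)$, and $M>0$, there is a real matrix $A$ with
\begin{align*}
 \|A\|_2=\|A^{-1}\|_2=\e^{2\eta},\qquad\|\log(A)\|_2\le\pi+2\eta,
\end{align*}
on which $\mathrm{DE}_p$ selects $[l,r]$, stops, and returns $X$ with $\|X-\log(A)\|_2\ge M\|\log(A)\|_2$.
\end{prop}
\begin{proof}
Put $\mu=\e^\eta$.
Let $B$ be the direct sum of the scalar $\mu^{-2}$ and $\mu^2$ times a plane rotation.
Choose the angle less than $\pi$ but so close to $\pi$ that $\|B-I\|_2\ge\mu+1$.
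Let $[l,r]$ be the interval selected for $B$.
It is $\mu$-admissible by \eqref{eq:ab}, and we have $\theta=2\eta$, $h_0\le2$, and $\tau:=3\theta\zeta<1/4$.

For large $k$, Proposition~\ref{prop:one} or~\ref{prop:many} with $h=h_k$ gives a matrix $A_1$ whose differences at the levels $k,\dots,k+p-1$ are at most $\tau$, and whose error is at least $M(\pi+2\eta)$.
Let $Q$ be the rotation from Lemma~\ref{lem:delay}, and put $A=A_1\oplus B\oplus Q$.
The numbers $\|A\|_2$, $\|A-I\|_2$, $\|A^{-1}\|_2$, and $\rho(A)$ equal those of $B$, so the algorithm uses the same interval and the same $\theta$.
The block $Q$ violates \eqref{eq:test} at all levels below $k$.
If $k$ is large, all three blocks satisfy it at the next $p$ levels.
The algorithm therefore returns $(A-I)T(h_{k+p})$.
The logarithm of each block has norm at most $\pi+2\eta$, which completes the proof.
\end{proof}

\section{An algorithm with a guaranteed error bound}
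In the examples of Section 3, large values of $G(t_j)$ cancel in the alternating sum \eqref{eq:Delta}.
We now show that recording the norms of these values restores a guarantee.
In the notation of Subsection 2.2, define
\begin{align*}
 b_j(t):=\frac{(-1)^jw_j}{(t_j-t)\,\omega(t)},\qquad
 S_k:=\sum_{j=0}^J\left(\int_a^b\frac{b_j(t)}{\omega(t)^k}\dd t\right)G(t_j).
\end{align*}
The $b_j$ form a barycentric interpolation basis, and $S_0$ is the associated quadrature rule.
The coefficients of $S_k$ are scalar integrals that depend only on the grid.
The correction below is an expansion in powers of a rational function, a classical device \cite{walsh}.
Lemma~\ref{lem:omega} allows us to take for this function the difference that the algorithm already computes.

\begin{prop}\label{prop:cert}
Let $A$ have no eigenvalues on $(-\infty,0]$.
Suppose that $h\le2$ and that $\delta:=\|\Delta\|<1/2$ in some consistent norm.
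Then, for every integer $K\ge1$,
\begin{align}\label{eq:cert}
 \left\|\int_a^bG(t)\dd t-\sum_{k=0}^{K-1}\Delta^kS_k\right\|\le\frac{(2\delta)^K}{1-2\delta}\,\Lambda,\qquad
 \Lambda:=4\sum_{j=0}^Jw_j\log\left(\frac{\e}{2w_j}\right)\|G(t_j)\|.
\end{align}
\end{prop}
\begin{proof}
The resolvent identity reads $G(t)-G(t_j)=(t_j-t)G(t_j)G(t)$.
Multiply it by $b_j(t)$ and sum over $j$.
Since $\sum_jb_j=1$, this gives
\begin{align}\label{eq:fixed}
 G(t)=\widetilde G(t)+\frac{\Delta}{\omega(t)}\,G(t),\qquad\widetilde G(t):=\sum_{j=0}^Jb_j(t)G(t_j).
\end{align}
By Lemma~\ref{lem:omega}, $\|\Delta/\omega(t)\|\le2\delta$, and hence $\|G(t)\|\le\|\widetilde G(t)\|/(1-2\delta)$.
Iterating \eqref{eq:fixed} and integrating, we find that the left-hand side of \eqref{eq:cert} equals
\begin{align*}
 \left\|\int_a^b\frac{\Delta^K}{\omega(t)^K}\,G(t)\dd t\right\|
 \le\frac{(2\delta)^K}{1-2\delta}\sum_{j=0}^J\|G(t_j)\|\int_a^b|b_j(t)|\dd t.
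\end{align*}
Lemma~\ref{lem:omega} also gives $|b_j(t)|\le2\min\{1,w_j/|t-t_j|\}$.
Since $b-a\le1$ and $w_j\le1/2$,
\begin{align*}
 \int_a^b|b_j(t)|\dd t\le4\int_0^{1/2}\min\{1,w_j/y\}\dd y=4w_j\log\left(\frac{\e}{2w_j}\right).
\end{align*}
This proves \eqref{eq:cert}.
\end{proof}

Under \eqref{eq:ab}, the truncation error satisfies
\begin{align}\label{eq:trunc}
 \left\|\log(A)-\int_a^bG(t)\dd t\right\|_2
 \le\frac{3a}2\|A-I\|_2+\left(-\log b+\frac{1-b}{2b}\right)\|A-I\|_2\|A^{-1}\|_2
\end{align}
by \cite[Subsection~2.1]{tsmz}.
Combining the two estimates leads to Algorithm~\ref{alg:new}.
Its total error in the 2-norm is at most $\theta\zeta$ plus the right-hand side of \eqref{eq:trunc}.

\begin{algorithm}[htbp]
\caption{Corrected DE formula with a guaranteed error bound.}\label{alg:new}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, $m_0\ge2$, tolerances $\epsilon,\zeta>0$, and a number $\theta$ with $0<\theta\le\|\log(A)\|_2$
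\Statex \textbf{Output:} $X\approx\log(A)$
\State Select $[l,r]$ as in \cite{tsmz}, and set $h=(r-l)/(m_0-1)$
\State Compute the matrices $G(t_j)$ and $\Delta$ in \eqref{eq:Delta}
\While{$h>2$ or $\|\Delta\|_2>1/4$}
 \State Halve $h$, evaluate $G$ at the new abscissas, and update $\Delta$
\EndWhile
\State Compute $\delta$ and $\Lambda$ in the 2-norm
\State Find the least $K\ge1$ with $(2\delta)^K\Lambda\le(1-2\delta)\theta\zeta$
\State Evaluate $X=\sum_{k=0}^{K-1}\Delta^kS_k$ by Horner's rule
\end{algorithmic}
\end{algorithm}

Because $G(t)=(I-F(t))/t$, the algorithm needs $J+1$ inversions and $K-1$ matrix multiplications.
In addition, it stores the $G(t_j)$ and computes norms, scalar integrals, and linear combinations.
The Frobenius norm may replace the 2-norm in Steps 3 and 6 without affecting the guarantee.

Let $V$ be the variation of $(A-I)F_{\mathrm{DE}}$ on $\mathbb{R}$.
Then $\delta\le hV$, so the loop ends once $h\le\min\{2,1/(4V)\}$, a threshold independent of the tolerances.
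Moreover, $\sum_jw_j\le3/2$ gives $\Lambda=O(\log J)$ for fixed $A$, and the interval of \cite{tsmz} has length $O(\log\log(1/\epsilon))$.
For fixed $A$, $\theta$, and $m_0$, and $\zeta=\epsilon\to0$, the cost is therefore $O(\log\log(1/\epsilon))$ inversions and $O(\log(1/\epsilon))$ multiplications.

\section{Conclusion}
The matrix norms that control the truncation error of the DE formula do not control its total error, even when they are combined with any fixed number of successive differences.
For one difference, failure occurs for matrices arbitrarily close to orthogonal ones, and the threshold for $\|\log(A)\|_2$ is $\pi$.
The norms of the integrand values supply the missing information: together with one difference below $1/2$ and a mesh size at most 2, they certify a corrected sum.

Two questions remain open.
One is the growth of the smallest possible $R$ in Proposition~\ref{prop:many} as a function of $p$.
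The other is the behavior of Algorithm~\ref{alg:new} in floating-point arithmetic, which we have neither analyzed nor tested.

\appendix
\section{The stopping criterion for the GL quadrature}
Algorithm 3 of \cite{tsmz} doubles the number of GL abscissas and stops when two successive sums differ by at most $\theta\zeta$.
Lemma~\ref{lem:omega} has no analogue for these rules, and a normal matrix already defeats the test.

For a scalar $\lambda$, the $m$-point sum is $\sum_i\hat w_i/[(1+\hat u_i)(\lambda-1)+2]$, where $\hat u_i$ and $\hat w_i$ are the GL abscissas and weights.
If $m$ is even, this sum is continuous at $\lambda=-1$, and its value there is $-\sum_i\hat w_i/(2\hat u_i)=0$ by symmetry.

Fix an even $m_0$, a tolerance $\zeta$, a lower bound $\theta\in(0,\pi)$, and a number $p$.
Let $A$ be a plane rotation whose angle increases to $\pi$.
The sums for $m=m_0,2m_0,\dots,2^pm_0$ all tend to zero, so the first $p$ tests are eventually passed.
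The output tends to zero while $\|\log(A)\|_2\to\pi$, and hence the relative error tends to 1.

\end{document}
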